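\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}

\newcommand{\setH}{\mathsf{H}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Comp}{\mathsf{N}}
\newcommand{\gap}{\mathsf{Gap}}
\newcommand{\Con}{\mathsf{Contract}}
\newcommand{\Cer}{\mathsf{Certify}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\dist}{dist}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
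\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{Nested Forward-Backward-Forward Splitting and the Sharp Cost of Bias for Monotone Inclusions in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study inclusions $0\in V(x)+T(x)$ in a Hilbert space, where $T$ is maximally monotone and $V$ is monotone and $L$-Lipschitz. A batch of $m$ samples returns $V(x)$ with root mean square error at most $s/\sqrt m$, and nothing else is known about the error. This is the biased oracle of Cui, Shanbhag, Staudigl and Vuong. We determine how many samples a method without internal randomization needs in order to reach residual $\eps$ from initial distance $D$. With $\kappa=LD/\eps$, the answer is
\[
\kappa^{1+o(1)}+\frac{s^2}{\eps^2}\exp\Big((1+o(1))\sqrt{2\ln\kappa\,\ln\ln\kappa}\,\Big).
\]
The upper and lower bounds agree in the constant $\sqrt2$. The same factor governs the restricted gap function and the strongly monotone case. The upper bound comes from a nested form of Tseng's method whose batch sizes rise and fall on a fixed schedule. Falling batch sizes are necessary: every such method with non-decreasing batches needs $\Omega(\eps^{-3})$ samples. The lower bound already holds for cocoercive equations. It shows that the polylogarithmic overhead of multilevel Monte Carlo cannot be attained deterministically.
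\end{abstract}

\section{Introduction}

\subsection{Problem formulation and motivation}

Convex programs, saddle-point problems and many equilibrium models are instances of the following problem.

\begin{problem}\label{problem}
Let $\setH$ be a real separable Hilbert space, let $T:\setH\to2^{\setH}$ be maximally monotone, and let $V:\setH\to\setH$ be monotone and $L$-Lipschitz. Find $x\in\setH$ with
\begin{equation}\label{eq:MI}\tag{MI}
0\in F(x):=V(x)+T(x).
\end{equation}
\end{problem}

We place the starting point at the origin.

\begin{assumption}\label{ass:exists}
Problem \eqref{eq:MI} has a solution $\bar x$ with $\norm{\bar x}\le D$.
\end{assumption}

The resolvents of $T$ are available exactly. The operator $V$ is available only through an oracle.

\begin{assumption}[Biased oracle]\label{ass:oracle}
A call at a point $x$ with batch size $m\in\mathbb N$ costs $m$ samples and returns $\hat V\in\setH$ with
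\begin{equation}\label{eq:oracle}
\Ex\big[\norm{\hat V-V(x)}^2\,\big|\,\text{past}\big]\le s^2/m .
\end{equation}
\end{assumption}

Cui, Shanbhag, Staudigl and Vuong \cite[Assumption 6]{CSSV} use this condition in their analysis of the relaxed inertial stochastic forward-backward-forward method (RISFBF). They list bias among the main open issues for stochastic splitting. For strongly monotone $V$ they show that \eqref{eq:oracle} suffices for the usual order of sample complexity, with constants that depend on the conditioning. For merely monotone $V$ their rate requires unbiased errors.

Unbiased errors average out, which is why $\eps^{-2}$ samples suffice for a gap of $\eps$. The errors in \eqref{eq:oracle} can be deterministic and need not cancel at all. The standard remedy is to make each of the $\eps^{-1}$ iterations accurate to order $\eps$, at a total cost of $\eps^{-3}$. We ask how much of this loss is inherent.

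\subsection{Motivating examples}

\begin{example}[\textbf{Two-stage stochastic variational inequalities}]
In the two-stage games of \cite[Section 5.1]{CSSV}, the operator contains the expected gradient of a smoothed recourse function. Suppose that the scenario is uniform on a square and that the integrand is Lipschitz in the scenario, uniformly in $x$. A midpoint rule with at most $m$ nodes then satisfies \eqref{eq:oracle}. Its error is pure bias.
\end{example}

\begin{example}[\textbf{Discretized operators}]
In a function space, evaluating $V$ may require the solution of a differential equation. A solver with error of order $h$ and work of order $h^{-2}$ on a mesh of width $h$ satisfies \eqref{eq:oracle}, with $m$ measuring work.
\end{example}

\subsection{Contributions}

Call a method \emph{deterministic} if its calls and its output are functions of the known data and of the replies it has received. The oracle itself may be random. RISFBF and the usual mini-batch extragradient and splitting schemes are deterministic in this sense. Define
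\[
\Gamma(\kappa):=\exp\sqrt{2\ln\kappa\,\ln\ln\kappa}.
\]
This function grows faster than every power of $\ln\kappa$ and more slowly than every positive power of $\kappa$. Below, $\kappa$ is the condition number of the task, defined in Section \ref{sec:criteria}.

\begin{itemize}
\item[(i)] \emph{A nested splitting method.} We construct a deterministic method that uses $\kappa^{1+o(1)}$ calls and exceeds the Monte Carlo sample size by a factor of at most $\Gamma(\kappa)^{1+o(1)}$. For monotone problems this improves $\eps^{-3}$ to $\eps^{-2+o(1)}$. The analysis uses no independence or martingale property of the errors.

\item[(ii)] \emph{A matching lower bound.} Every deterministic method loses a factor of at least $\Gamma(\kappa)^{1-o(1)}$, even when $T=0$ and $V$ is cocoercive. This is the main result of the paper. With (i), it identifies the cost of bias up to the $o(1)$ in the exponent, for the residual, the restricted gap, and the distance under strong monotonicity (Theorem \ref{th:main}).

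\item[(iii)] \emph{Growing batches are polynomially suboptimal.} A deterministic method with non-decreasing batch sizes loses a factor of order $\kappa$ (Theorem \ref{th:growing}). This covers RISFBF under the batch-size assumption of \cite{CSSV}, for all inertia, relaxation and step-size parameters.
\end{itemize}

\subsection{Related research}

\noindent\textbf{Unbiased oracles.}
Stochastic mirror-prox reaches gap $\eps$ with $O(\eps^{-2})$ samples \cite{JNT}. Growing mini-batches were analyzed for the extragradient method in \cite{IJOT}, and for Tseng's method \cite{Tseng} in \cite{BMSV,CSSV}. For the residual, Chen and Luo \cite{ChenLuo} and Lee and Kim \cite{LeeKim} obtain the optimal order up to logarithms. They build on Allen-Zhu's idea of increasing the regularization geometrically \cite{AZ}, which we also use.

\medskip\noindent\textbf{Inexact and tunable oracles.}
Classical analyses assume summable errors \cite{Rock} or track the accumulation of a fixed error \cite{DGN}. The bound in \cite{JNT} contains an additive bias term, which leads to the order $\eps^{-3}$ above. Van Dessel and Glineur \cite{VDG} optimize the accuracy schedule of a given method when accuracy has a price. Here we optimize over all deterministic methods. Our outer step is the hybrid proximal extragradient step of Solodov and Svaiter \cite{SS}; see also \cite{MS}.

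\medskip\noindent\textbf{Multilevel Monte Carlo.}
A randomized method can trade bias for variance by sampling differences between accuracy levels \cite{Giles}. Hu, Chen and He \cite{HCH} apply this idea to stochastic optimization. Paing and Jacot \cite{PJ} treat convex minimization when accuracy $\delta$ costs a power of $1/\delta$, and their model is the closest to ours. At the rate \eqref{eq:oracle}, the multilevel estimator has a squared logarithmic overhead (Remark \ref{rem:mlmc}).

\medskip\noindent\textbf{Lower bounds.}
We use the resisting-oracle principle of Nemirovski and Yudin \cite{NY}, in which hidden directions are chosen orthogonal to past queries. The proof of (iii) modifies the familiar shift-operator example; see \cite{PR}. To our knowledge, the tree construction behind (ii) is new.

\medskip\noindent\textbf{Outline.}
Section \ref{sec:prelims} fixes the complexity model, and Section \ref{sec:algo} describes the method. Section \ref{sec:analysis} proves the upper and lower bounds. Section \ref{sec:app} applies them to nonexpansive maps, and Section \ref{sec:conclusion} concludes.

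\section{Preliminaries}\label{sec:prelims}

\subsection{Notation}

We write $\gr G$ for the graph of an operator $G$, $J_G=(\Id+G)^{-1}$ for its resolvent, and $a_+=\max\{a,0\}$. A map $V$ is $c$-cocoercive if $\inner{V(x)-V(y),x-y}\ge c\norm{V(x)-V(y)}^2$ for all $x,y$. It is then $1/c$-Lipschitz.

We use the following standard facts \cite{BC}. If $G$ is maximally monotone, then so is $V+G$, and $J_G$ and $\Id-J_G$ are nonexpansive on $\setH$. If $G$ is also $\mu$-strongly monotone, then $G^{-1}$ is single-valued and $1/\mu$-Lipschitz on $\setH$. We also use that a variational inequality with a continuous strongly monotone map on a nonempty closed convex subset of $\mathbb R^n$ has exactly one solution \cite[Theorem 2.3.3]{FP}.

\subsection{Merit functions and oracle complexity}\label{sec:criteria}

As in \cite{CSSV}, the restricted gap function is
\[
\gap(x):=\sup\{\inner{p^*,x-p}:(p,p^*)\in\gr F,\ \norm p\le D\}.
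\]
We consider three tasks. Each has a precision $\tau$ and a condition number $\kappa$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{cllcc}
\hline
Task & Operator $V$ & Requirement on the output $x$ & $\tau$ & $\kappa$\\\hline
(R) & monotone & $\Ex[\dist(0,F(x))^2]\le\eps^2$ & $\eps$ & $LD/\eps$\\
(G) & monotone & $\Ex[\gap(x)]\le\eps$ & $\eps/D$ & $LD^2/\eps$\\
(S) & $\mu$-strongly monotone & $\Ex[\norm{x-\bar x}^2]\le\eps$ & $\mu\sqrt\eps$ & $L/\mu$\\\hline
\end{tabular}
\end{center}
In (S) we assume $\eps\le D^2/49$. A method knows $T,L,D,s,\eps$ and, in (S), $\mu$. It may choose query points, batch sizes and its stopping time adaptively. No linear-span restriction is imposed.

The \emph{oracle complexity} $\Comp$ of a task is the infimum of the worst-case expected number of samples. The infimum is over deterministic methods that solve the task for every problem and oracle satisfying Assumptions \ref{ass:exists} and \ref{ass:oracle}.

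\section{Algorithm}\label{sec:algo}

We write $\hat V(x,\delta)$ for the reply to a call with batch size $\lceil s^2/\delta^2\rceil$, and we call $\delta$ its \emph{accuracy}. The \emph{effort} of a run is the sum of $\delta^{-2}$ over its calls. Thus
\begin{equation}\label{eq:samples}
\text{samples}\le\text{calls}+s^2\cdot\text{effort}.
\end{equation}

Fix an integer $\bar h\ge1$, which will be $\log_2\kappa+O(1)$. Put
\[
\vartheta:=\frac1{256\bar h},\qquad \ell:=\lceil2\ln(1/\vartheta)\rceil,\qquad b:=\log_2(2^{15}\ell\bar h),
\]
and note that $b\ge18$. For $0\le h\le\bar h$, put
\[
\mu_h:=2^{3-h}L,\qquad k_h:=\min\{h,\lceil\sqrt{2bh}\,\rceil\},\qquad a_h:=2^{\sqrt{bh/2}},\qquad A_h:=\sum_{j=0}^ha_j .
\]
For an operator $S$, let $S[\alpha,z]$ denote the operator $x\mapsto S(x)+\alpha(x-z)$. We say that $S$ has \emph{level} $h$ if $S=T[\alpha,z]$ for some $z\in\setH$ and $\alpha\ge\mu_h$. In that case $S^{-1}(t)=J_{T/\alpha}(z+t/\alpha)$ requires one resolvent of $T$.

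The method consists of two routines that call each other. Both act on the inclusion $0\in V(x)+S(x)$, where $S$ has level $h$. The first reduces the distance to the solution. The second produces a single point with small residual, which its caller can then evaluate at a finer accuracy.

\begin{algorithm}[$\Con(S,h,x,\delta)$, for $h\ge1$]
Let $K=2^{k_h}$ and $\gamma=K\mu_h=\mu_{h-k_h}$. Repeat the following step $K\ell$ times, then return $x$:
\begin{align*}
(y,t)&\leftarrow\Cer\big(S[\gamma,x],\,h-k_h,\,x,\,\sqrt K\delta/5\big),\\
x&\leftarrow y-\gamma^{-1}\big(\hat V(y,\delta/5)+t\big).
\end{align*}
\end{algorithm}

\begin{algorithm}[$\Cer(S,h,x,\delta)$, for $h\ge0$]
If $h=0$, set $t=-\hat V(x,\delta/2)$ and return $(S^{-1}(t),t)$. Otherwise let $\delta_j=\frac\delta8\sqrt{a_j/A_h}$ for $0\le j\le h$, and compute
\begin{align*}
x_h&\leftarrow\Con(S,h,x,\delta_h),\\
x_{j-1}&\leftarrow\Con(S[\mu_j,x_j],j,x_j,\delta_j)\qquad(j=h,h-1,\dots,1),\\
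(y,t')&\leftarrow\Cer(S[\mu_0,x_0],0,x_0,\delta_0).
\end{align*}
Return $(y,t)$ with $t=t'-\mu_0(y-x_0)$.
\end{algorithm}

The recursion terminates because $k_h\ge1$ for $h\ge1$.

\subsection{Relation to forward-backward-forward splitting}

When $k_h=h$, we have $\gamma=8L$, and a step of $\Con$ reads
\[
y=J_{S/\gamma}\big(x-\gamma^{-1}\hat V_x\big),\qquad x^+=y+\gamma^{-1}(\hat V_x-\hat V_y),
\]
where $\hat V_x$ and $\hat V_y$ are the two replies. This is Tseng's step. At higher levels, a recursive solve replaces its forward-backward part. The tolerance of this solve is $\sqrt K$ times that of the correcting forward step. Hence $K$ recursive solves require only the effort of one solve at the finer tolerance.

\subsection{Treatment of the stochastic oracle}\label{sec:lift}

The sequence of accuracies does not depend on the replies. We may therefore regard a run as a single run in the Hilbert space $L^2(\Omega;\setH)$ of random vectors. There $V$ and $T$ act pointwise. The map $V$ remains monotone and $L$-Lipschitz. The operator $T$ remains maximally monotone, because its pointwise resolvent maps $L^2(\Omega;\setH)$ into itself. Finally, \eqref{eq:oracle} gives
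\begin{equation}\label{eq:err}
\norm{\hat V(x,\delta)-V(x)}\le\delta
\end{equation}
in the $L^2$ norm. In Section \ref{sec:upper}, norms and inner products are those of $L^2(\Omega;\setH)$, and only \eqref{eq:err} is used. For a non-random oracle they are those of $\setH$.

\section{Analysis}\label{sec:analysis}

\begin{theorem}[\textbf{Sharp oracle complexity}]\label{th:main}
Let $\setH$ be infinite-dimensional. For each of the tasks {\rm(R)}, {\rm(G)} and {\rm(S)},
\[
\kappa^{1-o(1)}+\frac{s^2}{\tau^2}\,\Gamma(\kappa)^{1-o(1)}\ \le\ \Comp\ \le\ I\kappa^{1+o(1)}+\frac{s^2}{\tau^2}\,\Gamma(\kappa)^{1+o(1)} .
\]
Here $I=1$ for {\rm(R)} and {\rm(G)}, and $I=\lceil\log_2(D^2/\eps)\rceil$ for {\rm(S)}. The terms $o(1)$ depend only on $\kappa$ and vanish as $\kappa\to\infty$. The upper bound holds in every dimension and is attained with $I\kappa^{1+o(1)}$ oracle calls and resolvent evaluations.
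\end{theorem}

Section \ref{sec:upper} proves the upper bound. Section \ref{sec:lower} proves the second term of the lower bound. Section \ref{sec:growing} proves the first term and treats non-decreasing batch sizes.

\subsection{Upper bound}\label{sec:upper}

\begin{lemma}[\textbf{Accuracy}]\label{lem:acc}
Let $S$ have level $h$, and let $p$ be the zero of $G:=V+S$.
\begin{itemize}
\item[(a)] If $h\ge1$, the output $x'$ of $\Con(S,h,x,\delta)$ satisfies
$\mu_h^2\norm{x'-p}^2\le\vartheta\mu_h^2\norm{x-p}^2+\delta^2$.
\item[(b)] The output $(y,t)$ of $\Cer(S,h,x,\delta)$ lies in $\gr S$ and satisfies
$\norm{V(y)+t}\le\frac14\mu_h\norm{x-p}+\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on $h$. The inclusion $t\in S(y)$ is immediate from the construction.

\emph{Part (b) for $h=0$.} Since $p=S^{-1}(-V(p))$, we have $8L\norm{y-p}\le L\norm{x-p}+\delta/2$. Therefore
\[
\norm{V(y)+t}\le L\norm{y-x}+\tfrac\delta2\le\tfrac98\big(L\norm{x-p}+\tfrac\delta2\big)\le\tfrac14\mu_0\norm{x-p}+\delta .
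\]

\emph{Part (a).} Consider one step $x\mapsto x^+$. Write $\eta=\delta/5$, $e=V(y)+t$ and $w=\hat V(y,\eta)-V(y)$. Let $q$ be the zero of $G[\gamma,x]$. Since $e\in G[\gamma,x](y)$, we have $\gamma\norm{y-q}\le\norm e$. Part (b) at level $h-k_h$ gives
\[
\norm e\le\tfrac14\gamma\norm{x-q}+\sqrt K\eta\le\tfrac14\gamma\norm{x-y}+\tfrac14\norm e+\sqrt K\eta .
\]
Hence $\norm{e+w}\le\frac13\gamma\norm{x-y}+\frac73\sqrt K\eta$, and so
\[
\norm{x^+-y}^2=\gamma^{-2}\norm{e+w}^2\le\tfrac29\norm{x-y}^2+\frac{11\eta^2}{K\mu_h^2}.
\]
The vector $f=e-\gamma(y-x)$ lies in $G(y)$, and $x^+=x-(f+w)/\gamma$. Strong monotonicity and Young's inequality give $2\inner{f+w,y-p}\ge\mu_h\norm{y-p}^2-\eta^2/\mu_h$. Using $K\ge2$, we obtain
\begin{align*}
\norm{x^+-p}^2&=\norm{x-p}^2-\norm{x-y}^2+\norm{x^+-y}^2-\tfrac2\gamma\inner{f+w,y-p}\\
&\le\norm{x-p}^2-\tfrac79\norm{x-y}^2-\tfrac1K\norm{y-p}^2+\frac{12\eta^2}{K\mu_h^2}\\
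&\le\Big(1-\frac1{2K}\Big)\norm{x-p}^2+\frac{12\eta^2}{K\mu_h^2}.
\end{align*}
Iterating $K\ell$ times proves (a), because $e^{-\ell/2}\le\vartheta$ and $24\eta^2\le\delta^2$.

\emph{Part (b) for $h\ge1$.} For $0\le j\le h$, let $p_j=J_{G/\mu_j}(x_j)$ and $f_j=\mu_j(x_j-p_j)\in G(p_j)$. For $j\ge1$, let $e_j=\mu_j(x_{j-1}-p_j)$. The map $\Id-J_{G/\mu_h}$ is nonexpansive and vanishes at $p$, so $\norm{f_h}\le\mu_h\norm{x_h-p}$. Part (a) yields
\[
\norm{f_h}^2\le\vartheta\mu_h^2\norm{x-p}^2+\delta_h^2,\qquad \norm{e_j}^2\le\vartheta\norm{f_j}^2+\delta_j^2 .
\]
Since $\mu_{j-1}=2\mu_j$, we have $2\mu_j(p_{j-1}-p_j)=2e_j-f_{j-1}$. Monotonicity of $G$ then gives
\[
0\ge2\inner{f_{j-1}-f_j,\,f_{j-1}-2e_j}=\norm{f_{j-1}}^2-\norm{f_j}^2-4\norm{e_j}^2+\norm{f_{j-1}-f_j-2e_j}^2 .
\]
Thus the errors of successive stages add in squares:
\[
\norm{f_{j-1}}^2\le(1+4\vartheta)\norm{f_j}^2+4\delta_j^2 .
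\]
As $(1+4\vartheta)^h\le2$, it follows that $\norm{f_0}^2\le2\vartheta\mu_h^2\norm{x-p}^2+10\sum_{j=1}^h\delta_j^2$.

Let $r=V(y)+t'$. The case $h=0$ gives $\norm r\le\frac14\norm{f_0}+\delta_0$, and strong monotonicity gives $\mu_0\norm{y-p_0}\le\norm r$. Hence $\norm{V(y)+t}\le2\norm r+\norm{f_0}\le\frac32\norm{f_0}+2\delta_0$. By Cauchy--Schwarz and $\sum_{j=0}^h\delta_j^2=\delta^2/64$,
\[
\norm{V(y)+t}^2\le\tfrac{25}4\big(\norm{f_0}^2+\delta_0^2\big)\le\tfrac{25}2\vartheta\mu_h^2\norm{x-p}^2+\delta^2 .
\]
Since $\frac{25}2\vartheta\le\frac1{16}$, this proves (b).
\end{proof}

At level $h$, the efforts of $\Con$ and $\Cer$ have the form $P_h\delta^{-2}$ and $Q_h\delta^{-2}$, where $P_h$ and $Q_h$ depend only on $h$ and $\bar h$.

\begin{lemma}[\textbf{Cost}]\label{lem:cost}
We have $P_h\le100\,\ell a_h^2$ and $Q_h\le2^{b+1}a_h^2$. At level $h$, each routine makes at most $2^h(8\ell)^{\sqrt h}$ calls, and at most one resolvent evaluation per call.
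\end{lemma}

\begin{proof}
For $h\ge1$ and $0\le i\le h$,
\begin{equation}\label{eq:sqrt}
\sqrt h-\sqrt{h-i}\ge i/(2\sqrt h).
\end{equation}
With $b\ge18$ this gives $a_{h-i}\le a_h\exp(-i/\sqrt{\bar h})$. Hence $A_h\le(1+\sqrt{\bar h})a_h\le2\sqrt{\bar h}\,a_h$.

We argue by induction, starting from $Q_0=4$. The definition of $\Con$ gives
\[
P_h=25\ell\,\big(2^{k_h}+Q_{h-k_h}\big),
\]
and $2^{k_h}\le2a_h^2$. If $k_h=h$, then $Q_{h-k_h}=4\le2a_h^2$. Otherwise $k_h\ge\sqrt{2bh}$, so \eqref{eq:sqrt} gives $a_{h-k_h}^2\le2^{-b}a_h^2$, and again $Q_{h-k_h}\le2a_h^2$. This proves the bound on $P_h$. Next,
\[
Q_h=64A_h\Big(4+\frac{P_h}{a_h}+\sum_{j=1}^h\frac{P_j}{a_j}\Big)\le12800\,\ell A_h^2\le2^{16}\ell\bar h\,a_h^2=2^{b+1}a_h^2 .
\]

The bound on the number of calls holds at level $0$. For $j\ge1$ we have $\sqrt{j-k_j}\le\sqrt j-1$, either because $k_j=j$ or by \eqref{eq:sqrt}. By induction, $\Con$ at level $j$ makes at most
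\[
2^{k_j}\ell\cdot2\cdot2^{j-k_j}(8\ell)^{\sqrt j-1}=\tfrac14\,2^j(8\ell)^{\sqrt j}
\]
calls. Summing, $\Cer$ at level $h\ge1$ makes at most $1+\frac342^h(8\ell)^{\sqrt h}\le2^h(8\ell)^{\sqrt h}$ calls. Resolvents occur only at level $0$, once per call.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{th:main}]
If $\bar h=\log_2\kappa+O(1)$, then $b\ln2=(1+o(1))\ln\ln\kappa$. Therefore
\[
\ln a_{\bar h}^2=\sqrt{2(\bar h\ln2)(b\ln2)}=(1+o(1))\ln\Gamma(\kappa).
\]
By Lemma \ref{lem:cost}, each routine at level $\bar h$ has effort at most $\Gamma(\kappa)^{1+o(1)}\delta^{-2}$ and makes at most $\kappa^{1+o(1)}$ calls.

For (R) and (G), take $\bar h=\lceil\log_2(40\kappa)\rceil$ and $\alpha=\mu_{\bar h}$, so that $\tau/10<\alpha D\le\tau/5$. Let
\[
(y,t)=\Cer\big(T[\alpha,0],\bar h,0,\alpha D/4\big).
\]
The zero $p=J_{F/\alpha}(0)$ of $F[\alpha,0]$ satisfies $\norm p\le\norm{\bar x}\le D$. Lemma \ref{lem:acc} gives $\norm{V(y)+t}\le\alpha D/2$. Hence $\norm{y-p}\le D/2$ and $\norm y\le3D/2$. The vector $f=V(y)+t-\alpha y\in F(y)$ has $\norm f\le2\alpha D\le\tau$, which settles (R). By monotonicity, $\inner{z^*,y-z}\le\inner{f,y-z}$ holds pathwise for all $(z,z^*)\in\gr F$. Cauchy--Schwarz then gives $\Ex[\gap(y)]\le\norm f(\norm y+D)\le\tau D$, which settles (G).

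For (S), take $\bar h=\lceil\log_2(8\kappa)\rceil$, so that $\mu/2<\mu_{\bar h}\le\mu$. Replace $V$ by $V-\mu\Id$, which is monotone and $L$-Lipschitz, and let $S=T[\mu,0]$. Starting from $x^{(0)}=0$, compute
\[
x^{(i)}=\Con\big(S,\bar h,x^{(i-1)},2^{-(i+1)/2}\mu_{\bar h}D\big),\qquad i=1,\dots,I.
\]
Lemma \ref{lem:acc}(a) gives $\norm{x^{(i)}-\bar x}^2\le2^{-i}D^2$ by induction. The inverse squares of these $I$ accuracies sum to at most $32/\tau^2$. In all three cases, \eqref{eq:samples} completes the proof.
\end{proof}

\subsection{Lower bound}\label{sec:lower}

From now on $\setH$ is infinite-dimensional, $T=0$, and the oracle is non-random. We assign to a call with batch size $m$ the accuracy $\delta=s/\sqrt m$. The number of samples is then exactly $s^2$ times the effort.

Fix an integer $d\ge2$ and put $g:=d^2/4$. For $0\le k\le d$, define
\begin{equation}\label{eq:par}
B_k:=12dg^k,\qquad\rho_k:=\prod_{i=1}^kB_i,\qquad\theta_k:=\sqrt{2/\rho_k},\qquad W_k:=\frac{g^k\rho_k}{2(d+1)},
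\end{equation}
with $\rho_0=1$. Also put $\beta:=9^{-d^2}/(8B_d)$ and $\kappa_d:=48\rho_d/\beta$.

\begin{proposition}\label{prop:lower}
Let $\mu,R>0$ and $L\ge\kappa_d\mu$. For every deterministic method there are a $\mu$-strongly monotone, $1/L$-cocoercive operator $V$, whose zero satisfies $\norm{\bar x}\le R$, and an oracle satisfying \eqref{eq:oracle}, with the following property. Either the effort of the method exceeds
\[
\frac{g^d}{8(d+1)}\cdot\frac1{\mu^2R^2},
\]
or its output $x$ satisfies $\norm{x-\bar x}\ge R/6$.
\end{proposition}

The operator is defined by a variational inequality on a tree that grows while the method runs. Each node carries a load and pushes in a hidden direction of its own. At an accurate call the adversary switches this push off, which it can do if the children of the node carry enough load.

The children are arranged in $d$ rows. At every call, either a few children carry much of the parent's load, or all children together carry about $d$ times that load. Most children therefore need only the coefficient $1/d$, so they contribute with weight $d^{-2}$ to the squared norm of a solution. Yet the children whose directions are still hidden share at most the parent's load, and hence at most the effort spent on the parent. This yields a gain of order $d^2$ in each generation.

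\medskip\noindent\textbf{Trees.}
We consider finite rooted trees whose root $o$ has height $d$. A node of height $k\ge1$ has children of height $k-1$, arranged in $d$ nonempty ordered \emph{rows}. Nodes of height $0$ have no children. We write $C(\nu)$ for the set of children of $\nu$ and $C_j(\nu)$ for its $j$-th row. If $\nu$ has height $k$, we put $\theta_\nu=\theta_k$.

Each node is \emph{open} or \emph{closed}. A closed node $\nu$ carries a vector $u_\nu\in\setH$ and coefficients $\omega_c\ge0$ for $c\in C(\nu)$. The tree is \emph{admissible} if the following hold.
\begin{itemize}
\item[(T1)] All children of a closed node are closed. In each row of an open node, the last child is open and the others are closed.
\item[(T2)] The vectors $u_\nu$ are orthonormal. Every closed node $\nu$ of height $k$ satisfies $\sum_{c\in C(\nu)}\omega_c^2\le B_k/2$.
\end{itemize}

\noindent\textbf{The operator of a tree.}
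The variables are $\xi=(\lambda,z)$, with a \emph{load} $\lambda_\nu$ for every node and a \emph{force} $z_\nu$ for every closed node. Define
\[
e_\nu(\lambda):=\lambda_\nu-\sum_{c\in C(\nu)}\omega_c\lambda_c\quad(\nu\text{ closed}),\qquad
r_{\nu,j}(\lambda):=\lambda_\nu-\sum_{i=1}^{j-1}\max_{c\in C_i(\nu)}\lambda_c ,
\]
\[
\mathcal K:=\{\xi\ge0:\ z_\nu\ge e_\nu(\lambda)\text{ for all closed }\nu\},\qquad
v(\xi):=\sum_{\nu\text{ closed}}\theta_\nu z_\nu u_\nu .
\]
Put $E_o=1$, and $E_c=9^{-j}E_\nu$ for $c\in C_j(\nu)$. Then $E_\nu\ge9^{-d^2}$ for every node. Let $M$ be the continuous map with one component for each variable, as follows:
\begin{equation}\label{eq:M}
\begin{aligned}
\text{for }\lambda_o:&\quad\lambda_o-1,\\
\text{for }\lambda_c,\ c\in C_j(\nu):&\quad E_c\Big(\sum_{c'\in C_j(\nu),\ c'\le c}\lambda_{c'}-r_{\nu,j}(\lambda)\Big),\\
\text{for }z_\nu:&\quad\beta\big(z_\nu-e_\nu(\lambda)_+\big).
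\end{aligned}
\end{equation}
An \emph{equilibrium} at $y\in\setH$ is a point $\xi\in\mathcal K$ such that
\begin{equation}\label{eq:VI}
\inner{M(\xi),\xi'-\xi}\ge\inner{y,v(\xi')-v(\xi)}\qquad\forall\xi'\in\mathcal K .
\end{equation}
Below, $\Delta$ denotes the difference of a quantity at two arguments.

\begin{lemma}[\textbf{Cocoercivity}]\label{lem:mono}
An admissible tree has a unique equilibrium $\xi(y)$ at every $y$. The map $U(y):=v(\xi(y))$ and the root load $\lambda_o(y)$ satisfy
\begin{equation}\label{eq:coco}
\inner{\Delta U,\Delta y}\ge\tfrac18(\Delta\lambda_o)^2+\tfrac\beta4\norm{\Delta U}^2 .
\end{equation}
\end{lemma}

\begin{proof}
We bound $\inner{\Delta M,\Delta\xi}$ from below for two arbitrary arguments. Fix a node $\nu$ of positive height. Let $\alpha_0=|\Delta\lambda_\nu|$, and for $1\le j\le d$ let
\[
\alpha_j=\Big(\sum_{c\in C_j(\nu)}(\Delta\lambda_c)^2\Big)^{1/2},\qquad\sigma_j=\sum_{c\in C_j(\nu)}\Delta\lambda_c .
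\]
The loads in row $j$ contribute
\[
9^{-j}E_\nu\big(\tfrac12\sigma_j^2+\tfrac12\alpha_j^2-\sigma_j\Delta r_{\nu,j}\big)\ge\tfrac12\,9^{-j}E_\nu\big(\alpha_j^2-(\Delta r_{\nu,j})^2\big).
\]
We have $|\Delta r_{\nu,j}|\le\sum_{i=0}^{j-1}\alpha_i$. Cauchy--Schwarz gives $(\Delta r_{\nu,j})^2\le\frac12\sum_{i=0}^{j-1}3^{j-i}\alpha_i^2$, and therefore
\[
\sum_{j=1}^d9^{-j}(\Delta r_{\nu,j})^2\le\tfrac14\sum_{i=0}^d9^{-i}\alpha_i^2 .
\]
So the loads of all children of $\nu$ contribute at least $\frac38\sum_{c\in C(\nu)}E_c(\Delta\lambda_c)^2-\frac18E_\nu(\Delta\lambda_\nu)^2$. The root contributes $(\Delta\lambda_o)^2$. Summing over the tree, the loads contribute at least $\frac14\sum_\nu E_\nu(\Delta\lambda_\nu)^2$.

The force $z_\nu$ contributes at least $\frac\beta2\big((\Delta z_\nu)^2-(\Delta e_\nu)^2\big)$. By (T2) and Cauchy--Schwarz,
\[
(\Delta e_\nu)^2\le B_d\Big((\Delta\lambda_\nu)^2+\sum_{c\in C(\nu)}(\Delta\lambda_c)^2\Big).
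\]
Each load occurs in at most two of these bounds, and $\beta B_d\le E_\nu/8$ for every $\nu$. Hence
\[
\inner{\Delta M,\Delta\xi}\ge\tfrac18\sum_\nu E_\nu(\Delta\lambda_\nu)^2+\tfrac\beta2\sum_{\nu\text{ closed}}(\Delta z_\nu)^2 .
\]
Thus $M$ is strongly monotone, and \eqref{eq:VI} has a unique solution. Adding \eqref{eq:VI} at two points gives $\inner{\Delta U,\Delta y}\ge\inner{\Delta M,\Delta\xi}$. Finally, $\norm{\Delta U}^2\le2\sum_\nu(\Delta z_\nu)^2$ because $\theta_\nu^2\le2$.
\end{proof}

\begin{lemma}[\textbf{Loads at open nodes}]\label{lem:open}
Consider an equilibrium of an admissible tree with open root. Then $\lambda_o=1$, and every open node $\nu$ of positive height satisfies
\begin{itemize}
\item[(a)] $\sum_{c\in C_j(\nu)}\lambda_c\ge r_{\nu,j}$ for $1\le j\le d$;
\item[(b)] $\frac1d\sum_{c\in C(\nu)}\lambda_c+\sum_{j=1}^d\max_{c\in C_j(\nu)}\lambda_c\ge\lambda_\nu$;
\item[(c)] the loads of the open children of $\nu$ sum to at most $\lambda_\nu$.
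\end{itemize}
In particular, the loads of all open nodes sum to at most $d+1$.
\end{lemma}

\begin{proof}
By (T1), the load of an open node is constrained only by nonnegativity, and it does not enter $v$. Its component of $M$ is therefore nonnegative, and it vanishes if the load is positive. This gives $\lambda_o=1$ and (a). Averaging (a) over $j$ gives (b).

For (c), let $c_j$ be the open child in row $j$. If all $\lambda_{c_j}$ vanish there is nothing to prove. Otherwise let $j$ be the largest index with $\lambda_{c_j}>0$. Equality holds in (a) for this row, so $\lambda_{c_j}\le r_{\nu,j}\le\lambda_\nu-\sum_{i<j}\lambda_{c_i}$. By (c), the open nodes of each height have total load at most $1$.
\end{proof}

A \emph{new node} of height $0$ is an open leaf. A new node of height $k\ge1$ is an open node with one new node in each row. A tree \emph{grows} by closing open nodes and by appending new nodes to the ends of rows of open nodes.

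\begin{lemma}[\textbf{Persistence}]\label{lem:persist}
Let an admissible tree grow into another admissible tree, and suppose that all vectors $u_\nu$ added on the way are orthogonal to $y$. Then the new equilibrium at $y$ extends the old one. The added loads are $0$, and the added forces are $z_\nu=e_\nu(\lambda)_+$.
\end{lemma}

\begin{proof}
The proposed extension is feasible. Appending zero loads to the end of a row changes neither its maximum nor its earlier partial sums. Also, closed nodes receive no children. Hence the old components of $M$ are unchanged.

The component of an added force is $0$, and this force does not enter the right side of \eqref{eq:VI}. Now consider an added node. If its parent was also added, its load component is $0$. Otherwise its parent was open in the old tree, and the component is nonnegative by Lemma \ref{lem:open}(a).

Every point of the new feasible set has nonnegative added loads, and its old coordinates lie in the old feasible set. So the extension satisfies \eqref{eq:VI}, and uniqueness finishes the proof.
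\end{proof}

\begin{lemma}[\textbf{A short solution}]\label{lem:zero}
If the root of an admissible tree is closed, there is $w\in\operatorname{span}\{u_\nu\}$ such that
\[
\norm w^2\le\rho_d,\qquad U(-w)=0,\qquad\inner{U(y),w}\ge\lambda_o(y)\quad\forall y\in\setH .
\]
\end{lemma}

\begin{proof}
Define $w_\nu=\theta_\nu^{-1}u_\nu+\sum_{c\in C(\nu)}\omega_cw_c$ recursively, and let $w=w_o$. The summands are orthogonal. Leaves have $\norm{w_\nu}^2=\rho_0/2$, and induction gives $\norm{w_\nu}^2\le\rho_k/2+B_k\rho_{k-1}/2=\rho_k$ at height $k\ge1$. For $\xi\in\mathcal K$, a second induction gives
\[
\inner{v(\xi),w_\nu}=z_\nu+\sum_{c\in C(\nu)}\omega_c\inner{v(\xi),w_c}\ge z_\nu+\sum_{c\in C(\nu)}\omega_c\lambda_c\ge\lambda_\nu .
\]
Taking $\nu=o$ proves the last claim. Since $\inner{M(0),\xi}=-\lambda_o$, it also shows that $0$ is the equilibrium at $-w$.
\end{proof}

\noindent\textbf{The adversary.}
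Start with a new root. Every node has a \emph{charge}, initially $0$, and may \emph{mark} some of its children. To close a node $\nu$, choose a unit vector $u_\nu$ orthogonal to all vectors chosen earlier and to all query points so far, including the current one. Then set
\[
\omega_c=\begin{cases}1+1/d&\text{if }c\in C(\nu)\text{ is marked},\\1/d&\text{otherwise}.\end{cases}
\]
A call at $y$ with accuracy $\delta$ is processed as follows. In each step, $k$ denotes the height of the node concerned.
\begin{enumerate}
\item Compute the equilibrium of the current tree at $y$. Add $\lambda_\nu\delta^{-2}$ to the charge of each open node $\nu$.
\item Close every open node whose charge exceeds $W_k$, together with all its open descendants.
\item If $\nu$ is still open and $\lambda_\nu\delta^{-2}>W_k/g^k$, mark a child of largest load in each of its rows. This cannot occur at height $0$, because such a node was closed in step 2.
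\item Append a new node to each row of an open node that has lost its open child.
\item Let $\hat U$ be the value at $y$ of the operator $U$ of the updated tree.
\end{enumerate}
The charge of the root equals the total effort. The root therefore stays open as long as this effort is at most $W_d$. After the last call, close all open nodes. We call the result the \emph{final tree}.

\begin{lemma}[\textbf{Consistency}]\label{lem:consistent}
Suppose that finitely many calls are made, with total effort at most $W_d$. Then the tree is admissible after each call, and so is the final tree. For the final tree and each call $(y,\delta)$,
\[
\lambda_o(y)=1\qquad\text{and}\qquad\norm{\hat U-U(y)}\le\delta .
\]
\end{lemma}

\begin{proof}
We prove admissibility by induction on the calls. Only the bound in (T2) needs an argument. Let $\nu$ have height $k\ge1$. Consider the state just before the call at which $\nu$ is closed, or just before the final closing. Its children and its marks do not change after this moment, and its charge is at most $W_k$.

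Each closed child of $\nu$ has charge greater than $W_{k-1}$. By Lemma \ref{lem:open}(c), the charges of the children sum to at most the charge of $\nu$. Hence $\nu$ has at most $W_k/W_{k-1}+d=gB_k+d$ children. It has executed step 3 at most $g^k$ times, so at most $dg^k$ children are marked. Marking increases $\omega_c^2$ by $1+2/d\le2$. Therefore
\[
\sum_{c\in C(\nu)}\omega_c^2\le\frac{gB_k+d}{d^2}+2dg^k=\frac{B_k}4+\frac1d+\frac{B_k}6\le\frac{B_k}2 .
\]

Now fix a call $(y,\delta)$, and let $\lambda$ be the loads from its step 1, extended by zero. Let $\mathcal O$ be the set of nodes that are open after its step 2. Lemma \ref{lem:persist} applies to the updated tree and to the final tree. It gives $\lambda_o(y)=1$. Nodes created in step 4 or later have $e_\nu(\lambda)=0$, so it also gives
\[
\norm{\hat U-U(y)}^2=\sum_{\nu\in\mathcal O}\theta_\nu^2\,\big(e_\nu(\lambda)_+\big)^2 .
\]
If $\nu\in\mathcal O$ marked children at this call, then $e_\nu(\lambda)\le0$ by Lemma \ref{lem:open}(b). Otherwise $\lambda_\nu\delta^{-2}\le\rho_k/(2(d+1))$, where $k$ is its height. In that case
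\[
\theta_\nu^2\big(e_\nu(\lambda)_+\big)^2\le\frac2{\rho_k}\lambda_\nu^2\le\frac{\lambda_\nu\delta^2}{d+1}.
\]
The loads of the open nodes sum to at most $d+1$, which proves the error bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Rescaling the argument and the value of $V$ preserves $L/\mu$, and it preserves the product of the effort with $\mu^2R^2$. We may therefore assume
\[
\mu=\frac1{4\rho_d},\qquad R=2\sqrt{\rho_d}.
\]
The effort in the statement is then $W_d$, and $\kappa_d\mu=12/\beta$.

Run the method against the adversary, replying $\hat U+2\mu y$ at $y$. Stop when it returns a point $x$, or when its next call would take the effort beyond $W_d$. In the second case put $x=0$. Each call has effort at least $s^{-2}$, so the run is finite.

Form the final tree, and choose a unit vector $u_*$ orthogonal to $x$ and to all $u_\nu$. With $\theta_*=1/(3\sqrt{\rho_d})$, define
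\[
V(y):=U(y)+2\mu y-\theta_*\big(1-\lambda_o(y)\big)u_* .
\]
By Lemma \ref{lem:consistent}, every reply is within its required accuracy of $V(y)$. Let the oracle give these replies and answer any further call exactly. On this instance the method repeats the run just described.

\emph{Regularity.} Young's inequality gives $\theta_*|\Delta\lambda_o|\,\norm{\Delta y}\le\frac19(\Delta\lambda_o)^2+\mu\norm{\Delta y}^2$. With \eqref{eq:coco}, we obtain
\[
\inner{\Delta V,\Delta y}\ge\tfrac\beta4\norm{\Delta U}^2+\tfrac1{72}(\Delta\lambda_o)^2+\mu\norm{\Delta y}^2 .
\]
So $V$ is $\mu$-strongly monotone. Moreover,
\[
\norm{\Delta V}^2\le3\norm{\Delta U}^2+\tfrac13(\Delta\lambda_o)^2+12\mu^2\norm{\Delta y}^2 .
\]
Since $\beta\le\frac12$ and $\mu\le1$, the last two displays show that $V$ is $\beta/12$-cocoercive.

\emph{The solution.} Write the zero of $V$ as $\bar x=x'+\zeta u_*$ with $x'\perp u_*$. The maps $U$ and $\lambda_o$ depend on $y$ only through the numbers $\inner{y,u_\nu}$. Hence
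\[
U(x')=-2\mu x',\qquad\zeta=\frac{\theta_*}{2\mu}\big(1-\lambda_o(x')\big)=\frac R3\big(1-\lambda_o(x')\big).
\]
Take $w$ from Lemma \ref{lem:zero}. Monotonicity of $U$ gives $\inner{x',x'+w}\le0$, so $\norm{x'}\le\norm w\le R/2$. It follows that
\[
0\le\lambda_o(x')\le\inner{U(x'),w}\le2\mu\rho_d=\tfrac12 .
\]
Thus $R/6\le\zeta\le R/3$ and $\norm{\bar x}\le R$. Since $x\perp u_*$, we conclude that $\norm{x-\bar x}\ge R/6$.
\end{proof}

The next lemma converts a large distance into failure at each task.

\begin{lemma}\label{lem:convert}
For {\rm(R)} and {\rm(G)}, put $R=D/2$ and $\mu=600\tau/D$. For {\rm(S)}, put $R=7\sqrt\eps$. In each case $R\le D$, $\mu R\le300\tau$ and $\kappa/600\le L/\mu\le\kappa$. If $V$ is $\mu$-strongly monotone, its zero satisfies $\norm{\bar x}\le R$, and $\norm{x-\bar x}\ge R/6$, then the output $x$ fails the task.
\end{lemma}

\begin{proof}
The parameter bounds and the case (S) are immediate. For (R), we have $\norm{V(x)}\ge\mu R/6>\eps$. For (G), let $t=R/(12\norm{x-\bar x})\le\frac12$ and $p=\bar x+t(x-\bar x)$. Then $\norm p\le D$, and
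\[
\gap(x)\ge\inner{V(p),x-p}\ge\mu t(1-t)\norm{x-\bar x}^2\ge\frac{\mu R^2}{144}>\tau D=\eps .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the bound $\Comp\ge(s/\tau)^2\Gamma(\kappa)^{1-o(1)}$]
Choose $\mu$ and $R$ as in Lemma \ref{lem:convert}. From \eqref{eq:par},
\[
\ln\kappa_d=\tfrac12d(d+1)\ln g+O(d^2)=d^2\ln d+O(d^2).
\]
Let $d$ be the largest integer with $\kappa_d\le L/\mu$. As $\kappa\to\infty$, we have $\ln\kappa=(1+o(1))d^2\ln d$ and $\ln\ln\kappa=(2+o(1))\ln d$. Hence
\[
\ln\Gamma(\kappa)=(2+o(1))\,d\ln d=(1+o(1))\ln\frac{g^d}{d+1}.
\]
By Proposition \ref{prop:lower} and Lemma \ref{lem:convert}, a method that solves the task uses more than
\[
\frac{g^d}{8(d+1)}\cdot\frac{s^2}{(300\tau)^2}=\frac{s^2}{\tau^2}\,\Gamma(\kappa)^{1-o(1)}
\]
samples on some instance.
\end{proof}

\begin{remark}
The adversary may answer a repeated call with its earlier reply, without updating the tree. The hard oracle is then a fixed function of $(x,m)$. Infinite dimension is used only to choose orthogonal vectors, so a sufficiently large finite dimension also works.
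\end{remark}

\begin{remark}[Randomization]\label{rem:mlmc}
Known techniques show that the restriction to deterministic methods is essential. Consider task (G) with $T=0$ and an oracle that is a fixed function of $(x,m)$. Let $J=\lceil\log_4\kappa\rceil$ and $\hat V_j=\hat V(x,2^j\tau)$. Let $\chi_j$ be independent Bernoulli variables with means $4^{j-J}$. The multilevel estimator \cite{Giles,HCH,PJ}
\[
\hat V_J+\sum_{j=0}^{J-1}4^{J-j}\chi_j\,(\hat V_j-\hat V_{j+1})
\]
has bias at most $\tau$, mean square error $\sigma^2=O(J\kappa\tau^2)$, and expected cost $O(1+Js^2/(\kappa\tau^2))$. After $n$ steps, stochastic mirror-prox on the ball of radius $D$ has expected gap $O(LD^2/n+\sigma D/\sqrt n+\tau D)$ \cite{JNT}. Taking $n=\lceil J\kappa\rceil$ gives gap $O(\eps)$ with $O(\kappa\ln\kappa+(s/\tau)^2\ln^2\kappa)$ samples. For $s^2/\tau^2\ge\kappa$, randomization therefore saves a factor larger than every power of $\ln\kappa$.
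\end{remark}

\subsection{Non-decreasing batch sizes}\label{sec:growing}

The first assertion below completes the proof of Theorem \ref{th:main}.

\begin{theorem}[\textbf{Growing batches}]\label{th:growing}
Let $\setH$ be infinite-dimensional. There is an absolute constant $c>0$ such that the following holds for each task and all sufficiently large $\kappa$. Every deterministic method that solves the task makes at least $c\kappa$ calls on some instance. If its batch sizes are non-decreasing, it uses at least $c\kappa s^2/\tau^2$ samples on that instance.
\end{theorem}

\begin{proof}
Take $\mu$ and $R$ from Lemma \ref{lem:convert}, and let $n=\lfloor(L/\mu-1)/2\rfloor$ and $r=R/\sqrt2$. Split $\setH=\setH_0\oplus\setH_1$ into orthogonal infinite-dimensional subspaces. For a unit vector $u_0\in\setH_0$ and orthonormal $u_1,\dots,u_n\in\setH_1$, write $x=x^0+x^1$ and $\zeta_i=\inner{x,u_i}$. Define
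\[
V(x):=\mu\Big(2x^0-2ru_0+(n+1)x^1-\sqrt n\,\zeta_0u_1-n\sum_{i=1}^{n-1}\zeta_iu_{i+1}\Big).
\]
This affine map is $(2n+1)\mu$-Lipschitz. It is $\mu$-strongly monotone because
\[
\sqrt n\,\zeta_0\zeta_1+n\sum_{i=1}^{n-1}\zeta_i\zeta_{i+1}\le\tfrac12\zeta_0^2+n\sum_{i=1}^n\zeta_i^2 .
\]
Its zero is
\[
\bar x=ru_0+\frac r{\sqrt n}\sum_{i=1}^n\Big(\frac n{n+1}\Big)^iu_i,\qquad\text{so }\norm{\bar x}\le R .
\]

We choose the $u_i$ during the run, each orthogonal to all query points so far. Before the first call with $\delta<2\mu r$, choose nothing and reply $\mu(2x^0+(n+1)x^1)$. The error of this reply is $2\mu r\le\delta$.

Number the calls $1,2,\dots$ starting from the first one with $\delta<2\mu r$. At call $i\le n+1$, choose $u_{i-1}$. The query point then has $\zeta_j=0$ for $j\ge i-1$. So $V(x)$ involves only $u_0,\dots,u_{i-1}$, and we reply exactly. All later calls are also answered exactly.

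Suppose that the method stops after at most $n/2$ numbered calls. At least $n/2$ of the vectors $u_1,\dots,u_n$ remain free. Choose the free vectors orthogonal to the output $x$ as well. Then
\[
\norm{x-\bar x}^2\ge\frac n2\cdot\frac{r^2}{ne^2}\ge\frac{R^2}{36},
\]
and the method fails by Lemma \ref{lem:convert}. Thus it makes more than $n/2$ numbered calls. If the batch sizes are non-decreasing, each of these calls uses more than $s^2/(2\mu^2R^2)$ samples. The bounds $L/\mu\ge\kappa/600$ and $\mu R\le300\tau$ finish the proof.
\end{proof}

\section{Applications}\label{sec:app}

Since the operator in Proposition \ref{prop:lower} is cocoercive, both bounds transfer to fixed-point computation.

\begin{corollary}[\textbf{Nonexpansive maps}]
Let $\setH$ be infinite-dimensional, and let $P:\setH\to\setH$ range over the nonexpansive maps with a fixed point of norm at most $1$. Suppose that evaluating $P$ with error at most $\delta$ costs $\lceil\delta^{-2}\rceil$. As $\eps\to0$, the least worst-case cost at which a deterministic method finds $x$ with $\norm{x-P(x)}\le\eps$ is
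\[
\eps^{-2}\exp\Big((1+o(1))\sqrt{2\ln(1/\eps)\,\ln\ln(1/\eps)}\,\Big).
\]
\end{corollary}

\begin{proof}
The map $P$ is nonexpansive if and only if $V=\Id-P$ is $\frac12$-cocoercive. Consider task (R) with $T=0$, $L=2$ and $D=s=1$. The upper bound is that of Theorem \ref{th:main}. The lower bound of Section \ref{sec:lower} applies because its instances are $1/L$-cocoercive.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For errors of size $s/\sqrt m$ with no further structure, deterministic methods for monotone inclusions can keep the Monte Carlo exponent. They must pay the additional factor $\exp\big((1+o(1))\sqrt{2\ln\kappa\ln\ln\kappa}\big)$, and a nested forward-backward-forward method pays no more. Non-decreasing batch sizes raise this factor to at least order $\kappa$.

Three questions are not addressed here. The hard instances need high dimension, and the complexity in fixed dimension may differ. The tree construction does not provide a potential, so the lower bound does not cover convex minimization. Finally, the method uses $L$, $D$ and $s$, and its constants were chosen to keep the proofs short. An adaptive version with practical constants would be useful.

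\end{document}
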